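\documentclass{article}
\usepackage{amsmath,amssymb,a4wide}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\KF}{{\mathcal K}}
\newcommand{\EF}{{\mathcal E}}
\newcommand{\tod}{\overset{d}{\to}}
\newcommand{\toP}{\overset{P}{\to}}
\newcommand{\eqd}{\overset{d}{=}}
\newcommand{\hd}[1]{\par\vspace{0.4cm}\noindent{\bf #1}}

\begin{document}

\begin{center}
{\bf Exchangeable Summands and the Stable Laws for Which One Row Decides}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent A nondegenerate law is called {\em decisive} if, whenever the normed sums in one row of an
exchangeable array converge to it, the sums in all the rows converge jointly. It is proved that a stable law is
decisive if and only if it is Gaussian, or totally skewed with index in $(1,2)$. The proof rests on a solution
of the central limit problem for exchangeable summands when the limit is {\em unbalanced}: it has a finite mean
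and, for some $q<2$, exactly one of its two tails has a finite moment of order $q$. For such limits the norming
constants must be regularly varying, and either the rows asymptotically coincide or the limit is, up to a shift,
a scale mixture of a totally skewed stable law. Necessary and sufficient conditions for convergence to an
unbalanced law are given, with no side hypothesis on the summands, and the decisive unbalanced laws are
characterized.

\vspace{0.3cm}\noindent{\bf AMS classification:} 60F05, 60G09, 60E07
\end{abstract}

\hd{1. Motivations and organization of the paper.} Fortini, Ladelli and Regazzini \cite{FLR} approach the
central limit problem for exchangeable random variables (r.v.'s, for short) in two steps. They first ask when the
normed sums in all the rows of an exchangeable array converge jointly, and then return to a single row. Nothing
is lost in the second step if the limit law of one row forces the whole array to converge. In Section 4 of
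\cite{FLR} two such limits are pointed out, the Gaussian and the degenerate one. For other limits, Theorems 9--11
of that paper need a hypothesis on the conditional tails of the summands. This raises the question studied here:
{\em are there other laws, and in particular other stable laws, for which one row decides?}

The subject goes back to \cite{BCRT}. The result closest to ours is due to Klass and Teicher \cite{KT}. For a
Gaussian limit they prove, with no assumption on the summands, that the norming constants are regularly varying
of index $1/2$ or $1$, and they find necessary and sufficient conditions in each case. The corresponding
statement for arrays is in \cite{FLR96}. Jiang and Hahn \cite{JH} treat mixtures of Gaussians, assuming that the
largest summand is negligible. Degenerate limits are considered in \cite{FLR} and, recently, in \cite{BKS}. We
know of no criterion, free of side hypotheses, for a non-Gaussian stable limit. There is also recent work
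\cite{Newman,ZZ} on exchangeable laws that are determined by two, three or four coordinates. It does not apply
here, since one nondegenerate coordinate never determines an exchangeable law. Our source of information is
instead that one row converges along {\em all} sample sizes.

For stable laws the answer is Theorem 3: one row decides exactly for the Gaussian laws and for the totally skewed
laws of index in $(1,2)$. The positive part is a case of two results on laws with a finite mean for which
exactly one tail has a finite moment of some order $q<2$. Theorem 1 is an analogue of the Klass--Teicher theorem
for all these laws, and Theorem 2 says for which of them one row decides.

Section 2 fixes the notation and gives a first counterexample. Theorem 1 is proved in Section 3, and Theorems 2
and 3 in Section 4. Section 5 contains a comparison with \cite{FLR} and indicates what is left open.

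\hd{2. Methodological background.} Let $A:=\{X_{ij}:\ i,j\geq1\}$ be an array of exchangeable r.v.'s. They are
conditionally i.i.d.\ given a random probability measure (p.m., for short) $p^*$, with values in the Polish space
$\PP$ of all p.m.'s on $\RR$. Throughout, $a_n$ and $b_n$ are real constants with $0<b_n\to+\infty$, and
\[
S_{in}:=\frac1{b_n}\sum_{j=1}^nX_{ij},\qquad c_n:=\frac{a_n}{b_n},\qquad
{\bf S}_n:=(S_{1n}-c_n,S_{2n}-c_n,\dots).
\]
The letter $h$ denotes a slowly varying sequence, i.e.\ $h(\lfloor sn\rfloor)/h(n)\to1$ for every $s>0$.

\hd{Definition.} The law of a nondegenerate r.v.\ $X$ is {\em decisive} if, for every choice of $A$, $(a_n)$ and
$(b_n)$ such that $S_{1n}-c_n\tod X$, the sequence $({\bf S}_n)$ converges in law.

\vspace{0.3cm}
This property is preserved by invertible affine transformations of $X$. Let $\mu_n^*$ be the conditional law of
$S_{1n}-c_n$ given $p^*$, and let $\nu_n$ be the law of $\mu_n^*$, that is, the de Finetti measure of
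${\bf S}_n$. We recall that $(\nu_n)$ is tight when $(S_{1n}-c_n)$ is, and that $({\bf S}_n)$ converges in law if
and only if $(\nu_n)$ converges weakly. See Section 7 of \cite{Aldous}. We shall use the random measure
$\Pi_n^*(B):=np^*(b_nB)$ and, as in \cite{FLR}, the quantities
\[
m_n^*(\tau):=\int_{|x|<\tau}x\,\Pi_n^*(dx),\qquad
\sigma_n^*(\tau)^2:=\int_{|x|<\tau}x^2\,\Pi_n^*(dx)-\frac{m_n^*(\tau)^2}{n}.
\]

The classical convergence criterion is needed in the following form (Sections 24--25 of \cite{GK}; Theorem 15.28
of \cite{Kallenberg}). Let $(p_n)$ be a tight sequence in $\PP$, possibly indexed by a subsequence of the
integers, and define $\mu_n,\Pi_n,m_n,\sigma_n$ with $p_n$ in the place of $p^*$. Any weak limit $\mu$ of
$(\mu_n)$ is infinitely divisible. Write the logarithm of its characteristic function (c.f., for short) as
\[
itm(\tau)-\frac{\sigma^2t^2}{2}+\int\bigl(e^{itx}-1-itx{\mathbb I}_{\{|x|<\tau\}}\bigr)\Pi(dx).
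\]
Then $\mu_n\Rightarrow\mu$ if and only if, for every $\tau>0$ with $\Pi(\{-\tau,\tau\})=0$,
\begin{equation}\label{cc}
\Pi_n\Rightarrow\Pi\ \text{ on }\{|x|\geq\tau\},\qquad m_n(\tau)-c_n\to m(\tau),\qquad
\sigma_n(\tau)^2\to\sigma^2+\int_{|x|<\tau}x^2\Pi(dx).
\end{equation}
Two consequences of \eqref{cc} will be used.

(C1) If $k/n\to s>0$ and $\xi_1,\dots,\xi_k$ are i.i.d.\ with law $p_n$, then the law of
$(\xi_1+\dots+\xi_k)/b_n-kc_n/n$ tends to the convolution power $\mu^{*s}$. Indeed, the quantities entering the
criterion are all multiplied by $k/n$.

(C2) If $n/b_n^2\to0$, then $(1\wedge x^2)\Pi_n(dx)\Rightarrow\sigma^2\delta_0+(1\wedge x^2)\Pi(dx)$. Here one
only has to check that $m_n(\tau)^2/n\to0$. This follows from the tightness of $(p_n)$, since by the Schwarz
inequality
\[
\frac{|m_n(\tau)|}{\sqrt n}\leq\frac{M\sqrt n}{b_n}
+p_n(|x|>M)^{1/2}\Bigl(\sigma_n(\tau)+\frac{|m_n(\tau)|}{\sqrt n}\Bigr)\qquad(M>0).
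\]

These facts are transferred to the array by the Skorokhod representation, following \cite{FLR96}. Suppose
$\nu_n\Rightarrow\nu$ along a subsequence. Along a further subsequence the pairs $(p^*,\mu_n^*)$ converge in law,
so they have copies $(p_n,\mu_n)$ which converge almost surely. The limit $\mu$ of $\mu_n$ has law $\nu$, and
$(p_n)$ is a.s.\ tight. Hence $\mu$ is a.s.\ infinitely divisible, and \eqref{cc}, (C1), (C2) apply to the copies
with probability one.

Several counterexamples will use the function
\[
\varrho(x):=\sin^2\sqrt{|x|}.
\]
As $x\to+\infty$, $\varrho(x+y)-\varrho(x)\to0$ locally uniformly in $y$. Moreover, for every $a>0$, both $0$ and
$1$ are limit points of $(\varrho(a\log n))_{n\geq1}$.

\hd{Example 1.} Let $X$ be strictly stable of index $\alpha\in(0,1)\cup(1,2)$ and not totally skewed. Its L\'evy
density is $k_\pm|y|^{-1-\alpha}$ for $\pm y>0$, with $k_+,k_->0$. Its c.f.\ at $t>0$ is
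$\exp\{L(k_+,k_-)t^\alpha\}$, where
\[
L(k_+,k_-):=\Gamma(-\alpha)\bigl(k_+e^{-i\pi\alpha/2}+k_-e^{i\pi\alpha/2}\bigr)
\]
defines a real-linear bijection of $\RR^2$ onto $\mathbb C$. Take $U$ uniform on the circle $|z|=\delta$ and put
$(U_+,U_-):=L^{-1}(U)$, with $\delta$ so small that $|U_\pm|\leq k_\pm$. Let $p^*$ be infinitely divisible, without
Gaussian part, with L\'evy density
\[
\bigl(k_\pm+\varrho(\log|y|)U_\pm\bigr)|y|^{-1-\alpha}\qquad(\pm y>0),
\]
and with zero drift if $\alpha<1$, zero mean if $\alpha>1$. Set $a_n=0$ and $b_n=n^{1/\alpha}$. Then $\mu_n^*$ has
the same form, with $\varrho(\log|y|+\log b_n)$ in the place of $\varrho(\log|y|)$. If $\varrho(\log b_n)\to v$
along a subsequence, dominated convergence shows that the c.f.\ of $\mu_n^*$ at $t>0$ tends to
$\exp\{(L(k_+,k_-)+vU)t^\alpha\}$. By the mean value property, $E\exp\{vUt^\alpha\}=1$ for every $v$, and so
$S_{1n}\tod X$. But the limit of $\mu_n^*$ is nonrandom for $v=0$ and random for $v=1$. Thus $X$ is not decisive.
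$\blacksquare$

\vspace{0.2cm}
A related averaging, for the heat equation, explains the non-uniqueness of Gaussian location-scale mixtures; see
\cite{NN}.

\hd{3. Central limit problem for unbalanced limits.} We call the law of $X$ {\em unbalanced} if $E|X|<+\infty$
and, for some $q$ in $(1,2)$, exactly one of $E(X^+)^q$ and $E(X^-)^q$ is finite. After a shift and, if
necessary, a change of sign, this reads
\begin{equation}\label{U}
EX=0,\qquad E(X^-)^q<+\infty,\qquad E(X^+)^q=+\infty\qquad\text{for some }q\in(1,2).
\end{equation}
Under \eqref{U} we always put
\[
\alpha:=\sup\{r>0:\ E|X|^r<+\infty\}\in[1,q].
\]
For $1<\alpha<2$, $Z_\alpha$ denotes the totally skewed stable r.v.\ with
$Ee^{-\lambda Z_\alpha}=e^{\lambda^\alpha}$ for $\operatorname{Re}\lambda\geq0$. In the product
$C^{1/\alpha}Z_\alpha$, the r.v.\ $C\geq0$ is understood to be independent of $Z_\alpha$. If $0<EC<+\infty$, this
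product satisfies \eqref{U} with $q=\alpha$.

\hd{3.1 Limit points of the array.} In this subsection we assume that $S_{1n}-c_n\tod X$, where $X$ is
nondegenerate and $EX=0$. The set $\KF$ of the limit points of $(\nu_n)$ is then nonempty and compact. Given
$\nu$ in $\KF$, let $\mu$ be a random p.m.\ with law $\nu$, and let $\gamma$, $\sigma^2$ and $\Pi$ be its mean,
its Gaussian variance and its L\'evy measure. Let $(Y_s)_{s\geq0}$ be, conditionally on $\mu$, a L\'evy process
with law $\mu$ at time one. Then $Y_1\eqd X$ and $E\gamma=0$.

\hd{Lemma 1.} {\em For $\nu$ in $\KF$ and $s>0$ there is a number $b_\nu(s)>0$ such that $Y_s\eqd b_\nu(s)X$.
Denote by $\theta_s\nu$ the law of the conditional law of $Y_s/b_\nu(s)$. If $\nu_n\Rightarrow\nu$ along a
subsequence and $k/n\to s$, then}
\begin{equation}\label{flow}
b_k/b_n\to b_\nu(s),\qquad\nu_k\Rightarrow\theta_s\nu.
\end{equation}
{\em Moreover, $\theta_s$ maps $\KF$ onto $\KF$, and $b_\nu(rs)=b_\nu(s)b_{\theta_s\nu}(r)$. Finally, $b_\nu(s)$
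is continuous in $s$ and, when $s$ is an integer, in $\nu$.}

\hd{Proof.} By (C1), the conditional law of
\[
\frac{b_k}{b_n}(S_{1k}-c_k)+d_n,\qquad\text{where }d_n:=\frac{a_k-ka_n/n}{b_n},
\]
converges in law to $\mu^{*s}$. The r.v.\ $Y_s$ is nondegenerate, for otherwise $\mu$ would be a nonrandom unit
mass. By the convergence of types theorem, $b_k/b_n\to b>0$, $d_n\to d$ and $Y_s\eqd bX+d$. Since
$EY_s=sE\gamma=0$, we get $d=0$ and $b=E|Y_s|/E|X|$. This proves the first assertion and \eqref{flow}. Applying
\eqref{flow} twice gives the product formula and $\theta_s\theta_{1/s}\nu=\nu$. The law of $Y_s$ is continuous in
$s$ and, for integer $s$, in $\nu$. Hence so is $b_\nu(s)$. $\blacksquare$

\vspace{0.2cm}
The next lemma shows that a random drift, once it appears, takes over for good. The argument is the usual one by
which an attractor captures an asymptotic pseudotrajectory; cf.\ \cite{BH}.

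\hd{Lemma 2.} {\em Either the only element of $\KF$ is the law of the random unit mass $\delta_X$, and then
$b_\nu(s)\equiv s$, or $\gamma=0$ a.s.\ for every $\nu$ in $\KF$.}

\hd{Proof.} Put $\kappa(\nu):=E|\gamma|/E|X|$. This function is continuous on $\KF$, because replacing $x$ by
$(-M)\vee x\wedge M$ in $\gamma=\int x\,\mu(dx)$ changes $E|\gamma|$ by at most $E(|X|-M)^+$, whatever $\nu$ is.
We have
\begin{equation}\label{kappa}
\kappa(\theta_s\nu)=\frac{s\,\kappa(\nu)}{b_\nu(s)}=\frac{E|\gamma|}{E|Y_s/s|}.
\end{equation}
Conditionally on $\mu$, $Y_s/s$ is a reverse martingale with limit $\gamma$. Therefore, if $\kappa(\nu)>0$, then
$\kappa(\theta_s\nu)$ is nondecreasing in $s$ and tends to $1$.

Suppose that $\kappa$ is not identically zero, so that its maximum is $1$. By Dini's theorem,
$\kappa(\theta_l\nu)\to1$ as the integer $l$ tends to infinity, uniformly on
$\KF':=\{\nu\in\KF:\kappa(\nu)\geq1/2\}$. Fix $l\geq2$ with $\kappa\circ\theta_l\geq3/4$ on $\KF'$. Extend
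$\kappa$ continuously to all p.m.'s on $\PP$ by Tietze's theorem, and set $\kappa_n:=\kappa(\nu_n)$. For all large
$n$,
\[
\kappa_n\geq1/2\quad\text{implies}\quad\kappa_{ln}\geq1/2,
\]
since otherwise \eqref{flow} would give a $\nu$ in $\KF'$ with $\kappa(\theta_l\nu)\leq1/2$. As
$\limsup\kappa_n=1$, there is $n_0$ such that $\kappa_n\geq1/2$ for all $n$ of the form $l^jn_0$.

Every large integer lies between some $l^jn_0$ and $l^{j+1}n_0$. So, by \eqref{flow}, each $\nu$ in $\KF$ equals
$\theta_s\nu'$ for some $s\in[1,l]$ and $\nu'\in\KF'$. By monotonicity, $\KF=\KF'$. The uniform convergence above
and the surjectivity of the maps $\theta_s$ now give $\kappa\equiv1$ on $\KF$. Then \eqref{kappa} yields
$b_\nu(s)=s$, that is $Y_s/s\eqd X$. Letting $s\to+\infty$, we find $\gamma\eqd Y_1$. Since $\gamma=E(Y_1|\mu)$,
equality in Jensen's inequality for the strictly convex function $\sqrt{1+x^2}$ gives $\mu=\delta_\gamma$ a.s.
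$\blacksquare$

\vspace{0.2cm}
We refer to the second alternative as the {\em centered case}. In it, the lighter tail of $X$ controls the
conditional spread of $\mu$ on both sides, and this fixes the norming.

\hd{Lemma 3.} {\em Assume \eqref{U} and the centered case. Then $\alpha>1$ and, for every $\nu$ in $\KF$,}
\[
b_\nu(s)\equiv s^{1/\alpha},\qquad\sigma^2=0\ \text{ a.s.},\qquad\Pi((-\infty,0))=0\ \text{ a.s.}
\]

\hd{Proof.} Since $\gamma=0$, we have $R:=\int|x|\mu(dx)=2\int x^-\mu(dx)$, and so $ER^q<+\infty$. Fix an integer
$l\geq2$ and put $B:=b_\nu(l)=E|Y_l|/E|Y_1|$. By Jensen's inequality, $B\geq1$. The value $z$ of the c.f.\ of
$\mu$ at $t>0$ satisfies $|1-z|\leq2\wedge tR$ and $|1-z^l-l(1-z)|\leq l^2|1-z|^2$. Taking real parts and
expectations, we obtain, for $u(t):=1-E\cos tX$,
\begin{equation}\label{approx}
|u(Bt)-lu(t)|\leq w(t):=l^2E(4\wedge t^2R^2).
\end{equation}
For $0<r<2$, the integrals of $u$ and $w$ against $t^{-1-r}dt$ on $(0,+\infty)$ are positive multiples of
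$E|X|^r$ and $ER^r$, respectively.

Let $0<r\leq q$ and $J(\epsilon):=\int_\epsilon^\infty u(t)t^{-1-r}dt$. From \eqref{approx},
\[
lJ(\epsilon)\leq B^rJ(B\epsilon)+K\leq B^rJ(\epsilon)+K,
\]
with $K$ finite and independent of $\epsilon>0$. Thus $B^r<l$ implies $E|X|^r<+\infty$. As $E|X|^q=+\infty$, it
follows that $B^q\geq l$. Hence $\alpha':=\log l/\log B$ belongs to $(0,q]$, and the same implication gives
$\alpha'\leq\alpha$.

Suppose $\alpha'<\alpha$, and choose $r$ strictly between them. Then $l<B^r<B^q$ and $u(t)\leq2t^rE|X|^r$, so
that $l^ju(t/B^j)\to0$. Iterating \eqref{approx} gives $u(t)\leq\sum_{j\geq1}l^{j-1}w(t/B^j)$, whence
\[
\int_0^\infty\frac{u(t)}{t^{1+q}}dt\leq\sum_{j\geq1}\frac{l^{j-1}}{B^{jq}}
\int_0^\infty\frac{w(t)}{t^{1+q}}dt<+\infty.
\]
This contradicts \eqref{U}. So $b_\nu(l)=l^{1/\alpha}$ for all integers $l$ and all $\nu$ in $\KF$. The product
formula and the continuity in Lemma 1 extend this to all $s>0$. Since $E|Y_s/s|\to E|\gamma|=0$ as
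$s\to+\infty$, we must have $\alpha>1$.

Now let $s\to0$. The conditional law of $Y_s/\sqrt s$ tends to the centered Gaussian law of variance $\sigma^2$,
whereas $Y_s/\sqrt s\eqd s^{1/\alpha-1/2}X\to0$. Hence $\sigma^2=0$. Finally, for $x>0$,
$\liminf s^{-1}P(Y_s<-x|\mu)\geq\Pi((-\infty,-x))$ by Corollary 8.9 of \cite{Sato}. Fatou's lemma and
$E(X^-)^\alpha<+\infty$ give
\[
E\,\Pi((-\infty,-x))\leq\liminf_{s\to0}s^{-1}P(X<-xs^{-1/\alpha})=0.\qquad\blacksquare
\]

Let $\EF$ be the class of the functions
\begin{equation}\label{Phi}
\Phi(\lambda)=\frac{\sigma^2\lambda^2}{2}+\int_{(0,+\infty)}(e^{-\lambda x}-1+\lambda x)\Pi(dx)
\qquad(\operatorname{Re}\lambda\geq0)
\end{equation}
with $\int(x\wedge x^2)\Pi(dx)<+\infty$. These are the logarithms of the Laplace transforms of the centered
infinitely divisible laws without negative jumps. The mixed transform $Ee^{s\Phi(\lambda)}$ may be infinite for
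all $s,\lambda>0$. The following lemma avoids it by rotating the two variables one at a time.

\hd{Lemma 4.} {\em For random elements $\Phi_1,\Phi_2$ of $\EF$ the following are equivalent:}

(a) $Ee^{s\Phi_1(it)}=Ee^{s\Phi_2(it)}$ {\em for all} $s,t>0$;

(b) $\Phi_1(\lambda)\eqd\Phi_2(\lambda)$ {\em for each} $\lambda>0$.

\hd{Proof.} Let $Q$ be the closed first quadrant. By Fubini's theorem, $\Phi(\lambda)=\lambda\varphi(\lambda)$ with
\begin{equation}\label{varphi}
\varphi(\lambda):=\frac{\sigma^2\lambda}{2}+\int_0^\infty(1-e^{-\lambda x})\Pi((x,+\infty))dx.
\end{equation}
For $\lambda=v+it$ in $Q$ it is clear that $\operatorname{Re}\varphi(\lambda)\geq0$. Also
$\operatorname{Im}\varphi(\lambda)\geq0$, because $\sin tx$ is integrated against the nonincreasing function
$e^{-vx}\Pi((x,+\infty))$. Consequently $\operatorname{Im}\Phi\geq0$ on $Q$, and $\operatorname{Re}\Phi(it)\leq0$
for $t>0$. It follows that $|e^{s\Phi(\lambda)}|\leq1$ whenever $s$ and $\lambda$ are in $Q$ and one of them is
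purely imaginary.

On this set define $H(s,\lambda):=Ee^{s\Phi_1(\lambda)}-Ee^{s\Phi_2(\lambda)}$. For $t,r>0$, the functions
$H(\cdot,it)$ and $H(ir,\cdot)$ are continuous on $Q$ and holomorphic in its interior. By the reflection
principle, such a function vanishes on $Q$ as soon as it vanishes on one of the two boundary rays. Hence (a) is
equivalent to $H(ir,it)=0$ for all $r,t>0$. This in turn is equivalent to $H(ir,\lambda)=0$ for all
$r,\lambda>0$, which says that the real r.v.'s $\Phi_1(\lambda)$ and $\Phi_2(\lambda)$ have the same c.f.
$\blacksquare$

\hd{Lemma 5.} {\em Assume \eqref{U} and the centered case. Then $X\eqd C^{1/\alpha}Z_\alpha$ for an r.v.\ $C$ with
finite mean, whose law is determined by that of $X$. For every $\nu$ in $\KF$, the function $\Phi$ associated
with $\mu$ satisfies}
\begin{equation}\label{marg}
\Phi(\lambda)\eqd\lambda^\alpha C\qquad\text{\em for each }\lambda>0.
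\end{equation}

\hd{Proof.} By Lemma 3, $\Phi$ belongs to $\EF$ and $Ee^{s\Phi(it)}=E\exp\{-its^{1/\alpha}X\}$. So, for $r>0$,
condition (a) holds for $\Phi$ and $r^{-\alpha}\Phi(r\,\cdot)$. Condition (b) at $\lambda=1$ gives \eqref{marg}
with $C:=\Phi(1)$. Now \eqref{marg} is condition (b) for $\Phi$ and $\lambda\mapsto C\lambda^\alpha$, and (a) at
$s=1$ gives $X\eqd C^{1/\alpha}Z_\alpha$. If $C'$ also has this property, then (a) holds for $C\lambda^\alpha$ and
$C'\lambda^\alpha$, so $C\eqd C'$. Finally, $EC\cdot E(Z_\alpha^-)^\alpha=E(X^-)^\alpha<+\infty$. $\blacksquare$

\hd{3.2 The convergence criterion.} The relevant quantity is the random number
\[
C_n^*(\tau):=\int_{(0,\tau)}(e^{-x}-1+x)\,\Pi_n^*(dx).
\]
The truncation is needed because $p^*$ is not assumed to have a mean. We write $V_n(\tau)\rightsquigarrow V$ when
$\lim_{\tau\to+\infty}\limsup_n d(V_n(\tau),V)=0$, where $d$ is the L\'evy distance between the laws.

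\hd{Theorem 1.} {\em Let $X$ satisfy \eqref{U}. In order that $S_{1n}-c_n\tod X$, it is necessary and sufficient
that one of the following two sets of conditions hold.}

\vspace{0.2cm}
\noindent(I) {\em For every $\epsilon>0$,}
\[
\Pi_n^*(|x|\geq\epsilon)\toP0,\qquad\sigma_n^*(1)^2\toP0,\qquad m_n^*(1)-c_n\tod X.
\]

\noindent(II) {\em One has $\alpha>1$, $X\eqd C^{1/\alpha}Z_\alpha$ for some r.v.\ $C\geq0$,
$b_n=n^{1/\alpha}h(n)$, and}
\begin{gather}
\int_{(-\infty,0)}(1\wedge x^2)\,\Pi_n^*(dx)\toP0,\label{neg}\\
\Pi_n^*([\tau,+\infty))\rightsquigarrow0,\qquad m_n^*(\tau)-c_n\rightsquigarrow0,\qquad
C_n^*(\tau)\rightsquigarrow C.\label{three}
\end{gather}
{\em In case} (I), {\em $b_n=nh(n)$ and ${\bf S}_n\tod(X,X,\dots)$.}

\vspace{0.2cm}
Case (I) is realized by $X_{ij}\equiv X$. Case (II) is realized by $X_{ij}=C^{1/\alpha}Z_{ij}$, with independent
copies $Z_{ij}$ of $Z_\alpha$.

\hd{Proof. Necessity.} In the first alternative of Lemma 2, $\mu_n^*\tod\delta_X$. Then
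${\bf S}_n\tod(X,X,\dots)$, conditions (I) follow from \eqref{cc}, and $b_n=nh(n)$ follows from \eqref{flow}.

In the centered case, Lemmas 3 and 5 give $\alpha>1$ and the form of $X$, while \eqref{flow} gives
$b_n=n^{1/\alpha}h(n)$. In particular $n/b_n^2\to0$, and \eqref{neg} follows from (C2) and Lemma 3. To prove
\eqref{three}, fix $\tau\geq1$ and a subsequence along which $\nu_n\Rightarrow\nu$. By \eqref{marg},
$E\Phi(\lambda)=\lambda^\alpha EC$. So the mean of $\Pi$ is a multiple of $x^{-1-\alpha}dx$, and $\Pi(\{\tau\})=0$
a.s. By \eqref{cc} and (C2), the three quantities in \eqref{three} converge in law to
\[
\Pi([\tau,+\infty)),\qquad-\int_{[\tau,+\infty)}x\,\Pi(dx),\qquad
\Phi(1)-\int_{[\tau,+\infty)}(e^{-x}-1+x)\Pi(dx).
\]
These differ from $0$, $0$ and $\Phi(1)\eqd C$ by at most
\[
\int_{[\tau,+\infty)}x\,\Pi(dx)\leq e\,\tau\Phi(1/\tau)\eqd e\,\tau^{1-\alpha}C,
\]
where we have used $e^{-y}-1+y\geq y/e$ for $y\geq1$. The law of this bound does not depend on $\nu$, and it tends
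to $\delta_0$ as $\tau\to+\infty$. This proves \eqref{three}.

\vspace{0.2cm}\noindent{\bf Sufficiency.} By truncation and Chebyshev's inequality,
\begin{equation}\label{cheb}
P\bigl(|S_{in}-m_n^*(\tau)|>M\,\big|\,p^*\bigr)\leq\Pi_n^*(|x|\geq\tau)+\sigma_n^*(\tau)^2/M^2.
\end{equation}
Under (I) this gives ${\bf S}_n\tod(X,X,\dots)$, which is the first alternative of Lemma 2.

Assume (II). For fixed $\tau$, $\sigma_n^*(\tau)^2$ is at most a constant times the sum of $C_n^*(\tau)$ and the
integral in \eqref{neg}. Choosing first $\tau$ and then $M$ large in \eqref{cheb}, we see that $(S_{1n}-c_n)$ is
tight. Consider a subsequence along which $\nu_n\Rightarrow\nu$, and let $\mu$ have law $\nu$. It is enough to
show that the mean of the random p.m.\ $\mu$ is the law of $X$.

By \eqref{neg}, $\Pi((-\infty,0))=0$ a.s. For $\lambda>0$ define $\Phi(\lambda)$, for the moment possibly
infinite, by \eqref{Phi}. Put $k:=\lfloor\lambda^{-\alpha}n\rfloor$ and $\lambda_n:=b_n/b_k$, so that
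$\lambda_n\to\lambda$. By (C2) and \eqref{neg}, for all $\tau$ outside a countable set,
\begin{align*}
C_k^*(\tau)&=\frac kn\int_{(0,\tau/\lambda_n)}(e^{-\lambda_nx}-1+\lambda_nx)\Pi_n^*(dx)\\
&\tod\lambda^{-\alpha}\Bigl\{\frac{\sigma^2\lambda^2}{2}
+\int_{(0,\tau/\lambda)}(e^{-\lambda x}-1+\lambda x)\Pi(dx)\Bigr\}.
\end{align*}
As $\tau\to+\infty$, the limit increases to $\lambda^{-\alpha}\Phi(\lambda)$. The last condition in \eqref{three}
therefore gives \eqref{marg}. In particular $\Phi$ belongs to $\EF$ and $\int|x|\mu(dx)<+\infty$ a.s. By
\eqref{cc} and the second condition in \eqref{three}, $\int x\,\mu(dx)=\lim_{\tau\to+\infty}m(\tau)=0$ a.s. Hence
$e^{\Phi}$ is the Laplace transform of $\mu$. Lemma 4, applied to $\Phi$ and $C\lambda^\alpha$, yields
$Ee^{\Phi(it)}=Ee^{-itX}$ for $t>0$, as required. $\blacksquare$

\hd{4. Decisive laws.} One row determines the law of $\Phi(\lambda)$ for each $\lambda$, whereas the array
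determines the law of the whole function $\Phi$. For an unbalanced limit, the question is thus whether
$\lambda^{-\alpha}\Phi(\lambda)$ can move with $\lambda$ while keeping its law.

\hd{Theorem 2.} {\em Let $X$ satisfy \eqref{U}. In order that its law fail to be decisive, it is necessary and
sufficient that $\alpha>1$, that $X\eqd C^{1/\alpha}Z_\alpha$, and that for some $\epsilon>0$ and some nonempty
open interval $I$}
\begin{equation}\label{dom}
P(C\in B)\geq\epsilon\,\mathrm{Leb}(B)\qquad\text{\em for every Borel set }B\subset I.
\end{equation}
{\em If case} (II) {\em of Theorem} 1 {\em holds and there are no such $\epsilon$ and $I$, then
${\bf S}_n\tod C^{1/\alpha}(Z^{(1)},Z^{(2)},\dots)$, where the $Z^{(i)}$ are copies of $Z_\alpha$, independent of
each other and of $C$.}

\vspace{0.2cm}
For instance, when $0<EC<+\infty$, the law of $C^{1/\alpha}Z_\alpha$ is decisive if $C$ is discrete, and it is not
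decisive if $C$ has a continuous density.

\hd{Proof. Necessity.} Let $S_{1n}-c_n\tod X$. In the first alternative of Lemma 2 the array converges. So we may
assume the centered case, and Lemmas 3 and 5 apply. Take $\nu$ in $\KF$ and, on the event $\{\Phi\not\equiv0\}$,
put
\[
W(x):=\log\Phi(e^x)-\alpha x\qquad(x\in\RR).
\]
By \eqref{varphi}, $\Phi(\lambda)/\lambda$ is nondecreasing and $\Phi(\lambda)/\lambda^2$ is nonincreasing on
$(0,+\infty)$. Hence $|W(x)-W(y)|\leq|x-y|$.

Suppose that $W$ is nonconstant with positive probability. Then there are an integer $M$ and a nonempty open
interval $I_0$ with rational endpoints such that the event $\{W([-M,M])\supset I_0\}$ has probability $\eta>0$. A
function with Lipschitz constant one does not increase Lebesgue measure. So, by \eqref{marg}, for every Borel set
$B\subset I_0$,
\[
2M\,P(C>0,\ \log C\in B)=E\,\mathrm{Leb}\{x\in[-M,M]:\ \Phi\not\equiv0,\ W(x)\in B\}\geq\eta\,\mathrm{Leb}(B).
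\]
This implies \eqref{dom}. Therefore, if \eqref{dom} holds for no $\epsilon$ and $I$, then
$\Phi(\lambda)\equiv\Phi(1)\lambda^\alpha$ a.s.\ for every $\nu$ in $\KF$. Since $\Phi(1)\eqd C$, the set $\KF$ is a
single point, and $({\bf S}_n)$ converges to the stated limit.

\vspace{0.2cm}\noindent{\bf Sufficiency.} Assume \eqref{dom} and fix $c>0$ in $I$. For small $\delta>0$, the law of
$C$ is a mixture of the uniform law on $[c-\delta,c+\delta]$, with some weight $\eta>0$, and of another law $F$.
Let $(U_1,U_2,U_3)$ be uniform on the unit sphere of $\RR^3$, and define a random pair $(D,U)$ as follows. With
probability $\eta$, take $D=c$ and $U=\delta(U_1+iU_2)$. Otherwise take $D$ with law $F$ and $U=0$. By
Archimedes' theorem, each one-dimensional projection of $(U_1,U_2,U_3)$ is uniform on $[-1,1]$. Hence
\begin{equation}\label{arch}
D+\operatorname{Re}(\zeta U)\eqd C\qquad\text{whenever }|\zeta|=1.
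\end{equation}
Put $\omega(x):=\int_0^x\varrho(y)dy$. Let $p^*$ be the centered infinitely divisible law, without Gaussian part,
whose L\'evy density is $y^{-1-\alpha}f(\log y)$ for $y>0$ and zero for $y<0$, where
\[
f(x):=\frac{D}{\Gamma(-\alpha)}+\operatorname{Re}\frac{Ue^{-i\omega(x)}}{\Gamma(-\alpha-i\varrho(x))}.
\]
This function is bounded and, for $\delta$ small enough, nonnegative. With $a_n=0$ and $b_n=n^{1/\alpha}$, the law
$\mu_n^*$ has the same form, with $f(\cdot+\log b_n)$ in the place of $f$.

Every subsequence contains one along which $\varrho(\log b_n)\to v$ and $e^{-i\omega(\log b_n)}\to\zeta$. Recall
that
\[
\int_0^\infty(e^{-\lambda y}-1+\lambda y)y^{-1-z}dy=\Gamma(-z)\lambda^z\qquad(1<\operatorname{Re}z<2).
\]
By dominated convergence, along such a subsequence $\mu_n^*$ tends a.s.\ to the law associated with the element of
$\EF$ given by
\begin{equation}\label{semi}
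\Phi(\lambda)=\lambda^\alpha\bigl\{D+\operatorname{Re}(\zeta\lambda^{iv}U)\bigr\}\qquad(\lambda>0).
\end{equation}
By \eqref{arch}, this function satisfies \eqref{marg} for all $v$ and $\zeta$. So Lemma 4 gives $S_{1n}\tod X$.
On the other hand, $\lambda^{-\alpha}\Phi(\lambda)$ is a.s.\ constant in $\lambda$ when $v=0$, and it is
nonconstant with probability $\eta$ when $v=1$. Both values of $v$ occur, so $(\nu_n)$ does not converge.
$\blacksquare$

\vspace{0.2cm}
We can now answer the question for stable laws. As usual, $\beta\in[-1,1]$ denotes the skewness parameter.

\hd{Theorem 3.} {\em In order that a nondegenerate stable law of index $\alpha$ be decisive, it is necessary and
sufficient that either $\alpha=2$, or $1<\alpha<2$ and $|\beta|=1$. If this is so, and if one row converges to
that law, then the coordinates of the limit of $({\bf S}_n)$ are either all equal or independent.}

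\hd{Proof. Sufficiency.} For $1<\alpha<2$ and $|\beta|=1$ we may take $X=Z_\alpha$, and the assertions follow from
Theorems 1 and 2 with $C=1$.

The Gaussian case is known \cite{KT,FLR96}, and it also follows from Lemma 2. Let $X$ be standard Gaussian. In the
centered case, $EY_s^2=sE(\sigma^2+\int x^2\Pi(dx))=s$, so that $Y_s/\sqrt s\eqd X$. Letting $s\to0$ gives
$Ee^{-\sigma^2t^2/2}=e^{-t^2/2}$. Hence $\sigma^2=1$ a.s., and then $\Pi=0$ a.s.

\vspace{0.2cm}\noindent{\bf Necessity.} Example 1 covers the laws with $\alpha\neq1,2$ and $|\beta|<1$. Two cases
remain.

{\em Case $\alpha=1$, $\beta$ arbitrary.} Let $X$ have c.f.\ $e^{g}$ and L\'evy measure $\Pi$. Then
$\operatorname{Re}g(t)=-c|t|$ with $c>0$, and $(1+v)g(t)=g((1+v)t)+it\,d(v)$ for $v\geq0$, with $d(v)$ real. Put
$X_{ij}:=X+V_{ij}$, where the $V_{ij}$ are i.i.d., independent of $X$, and infinitely divisible with L\'evy
measure $\varrho(\log|y|)\Pi(dy)$ and no Gaussian part. The L\'evy measure of $n^{-1}\sum_{j\leq n}V_{ij}$ is
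$\varrho(\log|y|+\log n)\Pi(dy)$. Set $v_n:=\varrho(\log n)$. By dominated convergence, there are constants $d_n$
such that the c.f.\ of $n^{-1}\sum_{j\leq n}V_{ij}-d_n$ is $\exp\{v_ng(t)+o(1)\}$, locally uniformly in $t$. With
\[
b_n:=n(1+v_n),\qquad a_n:=n(d_n+d(v_n)),
\]
we get $S_{1n}-c_n\tod X$. But the c.f.\ of $S_{1n}-S_{2n}$ is $\exp\{-2c|t|v_n/(1+v_n)+o(1)\}$, which has no
limit.

{\em Case $\alpha<1$, $|\beta|=1$.} We may assume that
$Ee^{-\lambda X}=e^{-\lambda^\alpha}$ for $\lambda\geq0$, so that $\int(1-e^{-\lambda y})\Pi(dy)=\lambda^\alpha$
for the L\'evy measure $\Pi$ of $X$. We use a stable superposition of Poisson processes, of the kind considered in
\cite{DSW}, with lacunary rates. Fix $\eta$ in $(\alpha,1)$ and put $r_l:=2^{-l^2}$ for $l\geq1$. Let
$\mathcal N_l$ be independent Poisson random measures with intensities $r_l^{-\eta}\Pi$, and set
$\Lambda:=\sum_lr_l\mathcal N_l$. Since $\sum_lr_l^{1-\eta}<+\infty$, the integral $\int(1\wedge y)\Lambda(dy)$ is
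a.s.\ finite. Let $p^*$ have Laplace transform $\exp\{-\int(1-e^{-\lambda y})\Lambda(dy)\}$.

Denote by $N_u$ a Poisson r.v.\ of mean $u$, and put $G(u):=EN_u^\alpha\leq u\wedge u^\alpha$. Since
$\exp\{-u(1-e^{-\lambda y})\}=Ee^{-\lambda yN_u}$, the exponential formula for Poisson measures gives
\[
E\exp\Bigl\{-\lambda\sum_{j=1}^nX_{1j}\Bigr\}=e^{-\lambda^\alpha B(n)},\qquad
B(n):=\sum_{l\geq1}r_l^{-\eta}G(nr_l).
\]
With $a_n=0$ and $b_n=B(n)^{1/\alpha}\to+\infty$, we thus have, for every $n$,
\[
S_{1n}\eqd X,\qquad S_{1n}+S_{2n}\eqd(b_{2n}/b_n)X.
\]
Let $u$ be an integer power of $2$. Since $\alpha<\eta<1$, the bound on $G$ shows that
\[
r_l^\eta B(u/r_l)=\sum_{k\geq1}(r_l/r_k)^\eta G(ur_k/r_l)\to G(u)\qquad(l\to+\infty).
\]
Hence $G(2u)/G(u)$ is a limit point of $B(2n)/B(n)$. This ratio tends to $2$ as $u\to0$ and to $2^\alpha$ as
$u\to+\infty$. So $b_{2n}/b_n$ has no limit, and $S_{1n}+S_{2n}$ does not converge in law. $\blacksquare$

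\hd{5. Final remarks.} In Section 5 of \cite{FLR} it is asked whether conditions on the laws of random measures
can be replaced by conditions on random numbers. Theorem 1 does this for unbalanced limits. Moreover, the proof of
Theorem 2 shows that the replacement is unavoidable when \eqref{dom} holds, since one row can then converge
although the random L\'evy measures have no limit in law.

We have not used Theorems 2 and 3 of \cite{FLR}, which state that the limits of $({\bf S}_n)$ are mixtures of
products of stable laws. That conclusion needs an additional hypothesis. Indeed, if $\varrho$ is replaced by the
constant $1$ in the proof of our Theorem 2, then $\nu_n$ does not depend on $n$, and it gives positive mass to the
nonstable laws \eqref{semi} with $v=1$. The step that fails in \cite{FLR} is the passage from an identity between
expected c.f.'s to an almost sure identity. By Lemma 5, the limit of a {\em single} row is nevertheless a mixture
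of stable laws in the centered unbalanced case.

The finiteness of the mean cannot be dropped from Theorem 1. In the last example of Section 4 the limit has no
left tail at all, and $(b_n)$ is not regularly varying. We have not characterized the decisive laws that are
neither stable nor unbalanced. The simplest case we cannot settle is the law of $Z_\alpha$ multiplied by an
independent random sign.

\end{document}
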